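# On the design of a survivable network for any number of link failures: Sharp capacity bounds and an approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the least total capacity that protects a fully meshed network of $n$ nodes against any $k$ link failures. Capacities are continuous and have unit cost, and traffic may be split over paths of at most two links. For $k=2$, Ouveysi and Wirth gave a heuristic that solves a linear program with $O(n^3)$ variables and constraints and has no stated performance guarantee. For every $k$ we give an explicit network, computed in $O(kn^2)$ operations, whose capacity is at most $(4k-2)/(3k-1)$ times the usual node lower bound. This factor is $6/5$ for two failures, is always below $4/3$, and is best possible relative to that bound. For each fixed $k$ and $\varepsilon>0$ we also come within a factor $1+\varepsilon$ of the optimum in $O(n^2)$ operations. Under an explicit balance condition on the requirements we give an optimal network in closed form. When $k$ is part of the input, deciding whether the lower bound is attained is coNP-hard.

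*Keywords:* Network synthesis; Survivability; Dynamic routing; Approximation algorithms

## 1. Introduction

When links of a fully meshed communication network fail, their traffic can be moved to a separate protection network on the same nodes. Few links fail at once, so the protection capacity can be shared among many failure scenarios. The design problem is to install as little of it as possible.

Let $G=(V,E)$ be the complete graph on $n$ nodes, with a requirement $r_{ij}\ge0$ on each link $ij$. A *scenario* is a set $F$ of at most $k$ failed links. A capacity vector $y\in\mathbb R_+^E$ *protects* $r$ if, in every scenario, the demands $r_e$, $e\in F$, can be routed simultaneously within $y$ on paths of one or two links. Flows may be split, and protection links do not fail. We write $|y|=\sum_e y_e$, and $Z^{op}$ for the least value of $|y|$ over protecting vectors. Running times count arithmetic operations and comparisons.

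Let $r_i^{(1)}\ge r_i^{(2)}\ge\cdots$ be the requirements at node $i$, padded with zeros, and put

$$d_i=\sum_{s=1}^k r_i^{(s)},\qquad \theta_i=r_i^{(k+1)},\qquad D=\sum_i d_i,\qquad Z^{lb}=D/2 .$$

The links at $i$ need total capacity at least $d_i$, so $Z^{op}\ge Z^{lb}$.

For one failure this bound is attained. Gomory and Hu [1] proved this for paths of any length, and Gibbens and Kelly [2] for paths of at most two links. For two failures, Ouveysi and Wirth [3] showed that a network synthesized from a modified maximum spanning tree handles all scenarios except possibly those consisting of two tree links. They treat the latter by a linear program with $O(n^3)$ variables and constraints, and assess the result by simulation. Further heuristics appear in [4]. Tham [5] builds protection networks from uniform and hub subnetworks determined by nodal requirements, and also considers more than two simultaneous demands.

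Hassin and Levin [6] reduced the linear program for the non-simultaneous two-commodity problem and solved its case of 0/1 requirements in closed form. Kabadi, Chandrasekaran and Nair [7] obtained additive error 3 for an integer problem with two requirement matrices and no limit on path length. We know of no earlier algorithm for the present model with the guarantees below, even for $k=2$.

Our main result (Theorem 3) holds for all $k$ and all requirements. In $O(kn^2)$ operations, and without linear programming, it gives a protection network of capacity

$$Z^h\le\min\left\{\frac{4k-2}{3k-1}\,Z^{lb},\quad Z^{lb}+\frac{k-1}{2}(\theta_{\max}-\theta_{\min})\right\}.\tag{1}$$

Neither constant can be reduced. For $k=1$ this recovers the optimal value of [2]. For $k=2$ the factor is $6/5$, whereas the heuristic of [3] can use nearly twice the optimal capacity (Section 4.3).

Section 2 solves the problem exactly for balanced requirements, and Section 3 shows that exact solution is hard when $k$ is part of the input. Section 4 proves (1). Section 5 obtains a factor $1+\varepsilon$ in $O(n^2)+(k+1)^{O(k/\varepsilon)}$ operations.

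Two of our tools are well known. The decomposition of requirements into levels comes from [1,2]. Spreading each demand over all tandem nodes of a mesh with product-form capacities is Valiant load balancing [8], in the weighted form of Zhang-Shen and McKeown [9]. Here the spreading is adapted to the scenario, which is what yields the sharp constants.

## 2. Optimal solution approach

Sending flow of the demand $ij$ *via* $l$ means using the path $i,l,j$, or the direct link if $l\in\{i,j\}$.

### 2.1. The linear program

Introduce a flow variable for each scenario, each failed link and each permitted path. Require every demand to be met and, in each scenario, the load on every link $e$ to be at most $y_e$. Minimizing $|y|$ is then a linear program with $n^{O(k)}$ rows and columns and a $0,\pm1$ constraint matrix. For $k=2$ this is the model of [3], which has $\Theta(n^5)$ rows and columns.

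### 2.2. A closed-form optimum for balanced requirements

Suppose $D>0$, and put $p_i=d_i/D$ and $p=\max_i p_i$.

**Definition 1.** The requirements are *balanced* if $r_i^{(k)}\ge(2k+1)\,p\,d_i$ for every node $i$.

Since $r_i^{(k)}\le d_i/k$, balance implies $p\le1/(k(2k+1))$. We may therefore define

$$\lambda_i=\frac1{1-2p_i},\qquad Q=\sum_i p_i\lambda_i,\qquad y_{ij}=\frac{D\,p_ip_j(\lambda_i+\lambda_j)}{1+Q}.\tag{2}$$

Up to scale, these are the joint inclusion probabilities of the Brewer–Durbin sampling design [10].

**Theorem 1.** *If $k\ge2$ and the requirements are balanced, then (2) protects $r$ and $|y|=Z^{op}=Z^{lb}$. This network is computed in $O(n^2)$ operations.*

**Proof.** Linear-time selection gives all $d_i$ in $O(n^2)$ operations. Since

$$\sum_{j\ne i}p_j(\lambda_i+\lambda_j)=\lambda_i(1-2p_i)+Q=1+Q,$$

the capacity at node $i$ is exactly $d_i$. Hence $|y|=Z^{lb}$. Nodes with $d_i=0$ may now be ignored.

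Let $F$ be a nonempty scenario and $T$ the set of its end nodes. Then $\sum_{l\notin T}p_l\ge1-2kp>0$. Send $\min(r_e,y_e)$ of each demand $e\in F$ directly, and call $e$ *unfinished* if $r_e>y_e$. Let $b_i$ be the total demand remaining at $i\in T$.

As $k\ge2$, at most one node meets $k$ unfinished demands. Let $o$ be that node if it exists, and any node of $T$ otherwise. Split every remaining demand over the tandem nodes $l\notin T$ in the proportions

$$\mu_l=y_{ol}\Big/\sum_{m\notin T}y_{om}.$$

These flows use only links $il$ with $i\in T$ and $l\notin T$. It remains to show that $b_i\mu_l\le y_{il}$.

*Case a: $i$ meets $k$ unfinished demands.* Then $i=o$ and $F$ is a star at $o$. Thus

$$b_o\le d_o-\sum_{j\in T\setminus\{o\}}y_{oj}=\sum_{m\notin T}y_{om},$$

as required.

*Case b: $i$ meets fewer than $k$ unfinished demands.* Then $b_i\le d_i-r_i^{(k)}$. All $\lambda_j\ge1$ and $Q\le1/(1-2p)$, so

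$$\mu_l\le\frac{p_l(\lambda_o+\lambda_l)}{(1-2kp)(\lambda_o+1)}\le\frac{p_l(1+\lambda_l)}{2(1-2kp)},\qquad y_{il}\ge d_ip_l(1+\lambda_l)\frac{1-2p}{2(1-p)}.$$

Consequently

$$\frac{y_{il}}{\mu_l}\ge d_i\frac{(1-2kp)(1-2p)}{1-p}\ge d_i\bigl(1-(2k+1)p\bigr)\ge d_i-r_i^{(k)}\ge b_i.\qquad\square$$

**Corollary 1.** *Let $k\ge2$. If $r_i^{(k)}\ge\alpha r_{\max}>0$ for all $i$ and $n\ge k(2k+1)/\alpha^2$, then (2) is optimal. In particular, for fixed $k$ and independent requirements drawn from a fixed bounded distribution not concentrated at zero, (2) is optimal with probability tending to one as $n\to\infty$.*

**Proof.** We have $d_i\le kr_{\max}$ and $p\le1/(n\alpha)$, which give balance. In the random case let $M$ be the essential supremum of the distribution. A given node has fewer than $k$ requirements above $M/2$ with probability exponentially small in $n$. Apply the union bound and take $\alpha=1/2$. $\square$

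## 3. Complexity analysis

Robust network design with dynamic routing is coNP-hard in general [11]. We show that it remains so in the present model, despite the complete graph and the uniform costs.

### 3.1. Negative cuts

Given integer weights $c_{xy}$ on the pairs of a finite set $X$, put $c(S)=\sum_{x\in S,\,y\notin S}c_{xy}$. The following fact is standard, and we include a proof for completeness.

**Lemma 1.** *It is NP-hard to decide whether $c(S)<0$ for some $S\subseteq X$, even for polynomially bounded weights.*

**Proof.** We reduce from the independent set problem. Given a graph $\Gamma$ on $\nu$ nodes and an integer $1\le\ell\le\nu$, define on 0/1 vectors

$$f(\xi)=\nu^2\sum_{ij\in E(\Gamma)}\xi_i\xi_j+(\ell-1)\sum_i\xi_i-\Bigl(\sum_i\xi_i\Bigr)^2.$$

Then $f(\xi)<0$ exactly when $\xi$ describes an independent set of size at least $\ell$. Add a node $0$ with $\xi_0=0$. The identities $\xi_i^2=\xi_i=|\xi_i-\xi_0|$ and $2\xi_i\xi_j=\xi_i+\xi_j-|\xi_i-\xi_j|$ express $2f$ as a cut function with polynomially bounded integer weights. $\square$

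### 3.2. The construction

Given $(X,c)$, form a *base graph* containing $X$ and two further nonadjacent nodes $a,b$. Its edges and their weights $\gamma$ are as follows.

(i) If $c_{xy}>0$, there is an edge $xy$ of weight $4c_{xy}$.

(ii) For each **ordered** pair $(x,y)$ with $c_{xy}<0$, there is a *strip* on the sequence
$$(v_0,\dots,v_6)=(a,x,u_1,u_2,u_3,y,b),$$
where $u_1,u_2,u_3$ are new nodes. Its *rungs* are the six edges $v_jv_{j+1}$, and its *sides* are the five edges $v_jv_{j+2}$. The four inner rungs have weight 1. The sides have weight $P_{xy}=2|c_{xy}|+2\ge4$. The end rungs $ax$ and $yb$ are edges of type (iii).

(iii) For every $x\in X$, there are edges $ax$ and $bx$ of weight $\Lambda=1+\sum P_{xy}$, the sum being over all strips.

The total weight at $a$, and also at $b$, is

$$\kappa=\Lambda|X|+\sum P_{xy}<\Lambda(|X|+1).$$

The common neighbours of $a$ and $b$ are the nodes of $X$. Every triangle either lies in $X\cup\{a,b\}$ or consists of three consecutive nodes of a strip.

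For $S\subseteq X$ define an edge set $B(S)$. Among the edges inside $X\cup\{a,b\}$, take those leaving $S\cup\{b\}$. In each strip with both end rungs taken, add the four inner rungs. In each strip with exactly one end rung taken, add the side that forms a triangle with that rung and the adjacent rung.

Every triangle contains zero or two edges of $B(S)$, and every path $a,x,b$ contains one. The two strips of a negative pair contribute weight $2P_{xy}$ if $S$ does not separate the pair, and $4=2P_{xy}+4c_{xy}$ if it does. Therefore

$$\gamma(B(S))=\kappa+4c(S).\tag{3}$$

Next, for every base edge $e$, add $\gamma(e)-1$ new nodes adjacent to both ends of $e$. We call them the *pages* of $e$. Let $m$ be the number of edges of the resulting graph, and let $H$ consist of $2m$ copies of it, sharing only $a$ and $b$. Set $k=2m\kappa$. Give requirement 1 to the edges of $H$ and to $ab$, and requirement 0 to all other links.

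We identify graphs with their edge sets and write $\mathbf 1_H$ for the indicator vector of $H$. Nodes other than $a,b$ are called *ordinary*. Both $a$ and $b$ have degree $k$ in $H$, and ordinary nodes have degree at most $m\le k$. Thus $d_v=\deg_H(v)$ for every $v$, and $Z^{lb}=|H|$.

### 3.3. Hardness of attaining the lower bound

**Lemma 2.** *If $y$ protects $r$ and $|y|=|H|$, then $y=\mathbf 1_H$.*

**Proof.** The capacity at each node $v$ must equal $\deg_H(v)$. Given two ordinary nodes $u,v$, let all edges in the one or two copies containing them fail. This is a scenario because $2m\le k$.

The links at each ordinary node of those copies are filled by flow ending at that node, so it relays nothing. In particular, link $uv$ is filled by flow ending at both $u$ and $v$. Hence $y_{uv}\le r_{uv}$.

The links between ordinary nodes have total capacity $|H|-2k+y_{ab}$ and total requirement $|H|-2k$. It follows that $y_{ab}=0$ and that $y_{uv}=r_{uv}$ for all ordinary $u,v$.

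Now let $ua\in H$, and let the copy containing $u$ fail. The demand $ua$ cannot use $b$ as a tandem node, since $y_{ab}=0$. It cannot use an ordinary node of the same copy, which relays nothing, or of another copy, to which $u$ has no capacity. So $y_{ua}\ge1$. The same argument applies at $b$. Thus $y\ge\mathbf 1_H$, and equality follows. $\square$

**Lemma 3.** *The vector $\mathbf 1_H$ protects $r$ if and only if $c(S)\ge0$ for all $S\subseteq X$.*

**Proof.** Suppose $c(S)<0$. In every copy take $B(S)$, together with one edge at each page of each member of $B(S)$. By (3), the resulting set $B$ has fewer than $k$ edges. No triangle of $H$ contains exactly one edge of $B$, and every two-link path from $a$ to $b$ meets $B$. In the scenario $B\cup\{ab\}$, every available path therefore uses a link of $B$. The total demand $|B|+1$ exceeds the capacity $|B|$ of these links.

Conversely, suppose there is no negative cut. Scenarios not containing $ab$ are routed directly. Consider $F\cup\{ab\}$, where $F\subseteq H$ and $|F|<k$, and fix a copy containing fewer than $\kappa$ edges of $F$.

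Call a base edge of this copy *jammed* if it belongs to $F$ and each of its pages meets an edge of $F$. The set $J$ of jammed edges satisfies $\gamma(J)<\kappa$. Route $F$ directly, and then move the demand of each failed, unjammed base edge of this copy to one of its pages that meets no edge of $F$. All unjammed base edges of the copy are now idle.

If some path $a,x,b$ in the copy is idle, we are done. Otherwise, since $\kappa<\Lambda(|X|+1)$, exactly one of $ax,bx$ is jammed for every $x$. Put $S=\{x:ax\in J\}$. The sets $J$ and $B(S)$ agree on the edges of type (iii), while $\gamma(J)<\kappa\le\gamma(B(S))$. One of the following cases must occur.

*Case a: an edge $xy$ of type (i) lies in $B(S)\setminus J$.* Say $x\in S$ and $y\notin S$. Move the demand $ax$ to the idle path $a,y,x$. The path $a,x,b$ is then idle and can carry the demand $ab$.

*Case b: on the inner rungs and sides of some strip, $J$ has less weight than $B(S)$.* The weight of $B(S)$ there is positive and at most $P_{xy}$. Hence some end rung is jammed and no side is jammed. Also some rung is unjammed: if both end rungs are jammed, then $J$ has weight less than 4 on the inner rungs.

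By symmetry assume that $ax=v_0v_1$ is jammed, and let $v_iv_{i+1}$ be the first unjammed rung. For $j=i-1,\dots,0$, move the demand $v_jv_{j+1}$ to the path $v_j,v_{j+2},v_{j+1}$, which is idle at that moment. Again $a,x,b$ becomes idle. $\square$

**Theorem 2.** *When $k$ is part of the input, deciding whether $Z^{op}=Z^{lb}$ is coNP-hard. This holds even for 0/1 requirements in which only two nodes have more than $k$ positive requirements.*

**Proof.** The construction takes polynomial time. By Lemmas 2 and 3, $Z^{op}=Z^{lb}$ exactly when there is no negative cut. Apply Lemma 1. $\square$

## 4. Heuristic solution

We return to arbitrary $k\ge1$. We first treat the 0/1 requirements $\mathbf 1_H$ given by an arbitrary graph $H$ on $V$, and then add up the networks obtained for the levels of $r$.

**Definition 2.** A *hub* of $H$ is a node of degree greater than $k$. Let $h$ be the number of hubs, and $H_0$ the set of edges with no hub end. Put $w_i=k$ if $i$ is a hub, and otherwise let $w_i$ be the number of hubs adjacent to $i$. Let $L$ be the sum of $w_i$ over the non-hubs, and put $W=\sum_iw_i=hk+L$.

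The lower bound for the requirements $\mathbf 1_H$ is

$$Z^{lb}(H)=\tfrac12\sum_i\min\{k,\deg_H(i)\}=|H_0|+W/2.\tag{4}$$

### 4.1. Network synthesis for one level

**Procedure A.** If $W<3k$, set $y^H=\mathbf 1_H$. Otherwise set

$$y^H_{ij}=\mathbf 1_{H_0}(ij)+\frac{w_iw_j}{W-k}\qquad(ij\in E).$$

### 4.2. The main algorithm

*Step 1.* If $k\ge n-1$, return $y=r$. Otherwise, for each node $i$, find $\theta_i$ and the other ends $j_1,\dots,j_k$ of its $k$ largest requirements. Set

$$\tau_{is}=\max\{\theta_i,\ \min(r_{ij_s},\theta_{j_s})\},\qquad s=1,\dots,k.$$

*Step 2.* Let $W(t)$ be the number of pairs $(i,s)$ with $\tau_{is}>t$. Let $t^*$ be the $3k$-th largest of the $nk$ numbers $\tau_{is}$. Evaluate at these numbers the function

$$\Phi(x)=\int_0^{\min(x,t^*)}\frac{dt}{W(t)-k}.$$

*Step 3.* With $x^+=\max(x,0)$, return

$$y_{ij}=\bigl(r_{ij}-\min\{t^*,\max(\theta_i,\theta_j)\}\bigr)^++\sum_{s=1}^k\sum_{s'=1}^k\Phi\bigl(\min(\tau_{is},\tau_{js'})\bigr).\tag{5}$$

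### 4.3. An example

Let $k=2$ and $n\ge5$. Put $r_{12}=r_{23}=2$ and $r_{1j}=1$ for $j\ge3$, with all other requirements zero. Then $Z^{lb}=(n+7)/2$.

The algorithm places $2/(n-1)$ on each link at node 1 and $1/(n-1)$ on every other link. It adds one unit to link $12$ and two units to link $23$. The total is $(n+8)/2$.

For comparison, the unique maximum spanning tree consists of $12$, $23$ and the links $1j$ with $j\ge4$. The non-tree link $13$ meets node 1, so the modification step of [3] leaves every tree link with requirement at least 2. Synthesis then installs at least $2/(n-1)$ on every link, and the final linear program can only add capacity. That heuristic therefore uses capacity at least $n$.

### 4.4. Feasibility and performance

**Lemma 4.** *The vector $y^H$ protects $\mathbf 1_H$.*

**Proof.** This is clear if $W<3k$, so assume $W\ge3k$. Let $F\subseteq H$ be a scenario. Route the demands in $F\cap H_0$ directly on the capacity $\mathbf 1_{H_0}$. For the other demands we measure flow in units of $1/(W-k)$. Each demand needs $W-k$ units, and link $ij$ offers $w_iw_j$ units.

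Suppose $F$ contains $A$ *mixed* demands, with exactly one hub end, and $B$ demands with two hub ends. Then $A+B\le k$. Let $a_i$ be the number of these $A+B$ demands at node $i$, and define

$$\bar w_i=\begin{cases}k&\text{if $i$ is a hub},\\ w_i-a_i&\text{otherwise}.\end{cases}$$

These numbers are nonnegative and sum to $W-A$. First let every demand send $\bar w_l$ units via every $l\in V$. The load on link $ij$ is then

$$a_i\bar w_j+a_j\bar w_i.\tag{6}$$

Now make two reductions.

(i) Each demand with two hub ends withdraws $k-A$ of its $2k$ direct units.

(ii) Each mixed demand, with hub end $i$ say, withdraws one unit from its route via $j$ for every hub $j$ with $ij\in F$.

A demand with two hub ends retains exactly $W-k$ units. A mixed demand retains at least $W-A-B\ge W-k$. It remains to check the loads.

*Case a: neither $i$ nor $j$ is a hub.* The load (6) is at most $(a_i+\bar w_i)(a_j+\bar w_j)=w_iw_j$.

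*Case b: $i$ is a hub and $j$ is not.* Since $a_i\le k$, the load (6) is at most $k(\bar w_j+a_j)=w_iw_j$.

*Case c: both are hubs and $ij\notin F$.* No demand meets both nodes. Hence $a_i+a_j\le k$, and (6) is at most $k^2$.

*Case d: both are hubs and $ij\in F$.* After the reductions, the demand $ij$ puts $k+A$ units on this link. Each of the other $B-1$ demands with two hub ends puts at most $k$ units on it. Each mixed demand puts at most $k-1$ units on it. The load is therefore at most

$$k+A+(B-1)k+A(k-1)=k(A+B)\le k^2.\qquad\square$$

**Lemma 5.** *The excess $\eta(H)=|y^H|-Z^{lb}(H)$ satisfies*

$$\eta(H)\le\frac{k-1}2\qquad\text{and}\qquad\eta(H)\le\frac{k-1}{3k-1}\,Z^{lb}(H).$$

*It is zero if no node is a hub or if every node is a hub.*

**Proof.** If $h=0$, then $H=H_0$ and $W=0$, so $\eta(H)=0$. Assume $h\ge1$.

*Case a: $W<3k$.* Then $h\le2$. If $h=2$, each hub has at least $k$ non-hub neighbours, giving $W\ge4k$. Thus $h=1$ and $L\le2k-1$. Since $|H|=|H_0|+L$, equation (4) gives

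$$\eta(H)=\frac{L-k}{2}\le\frac{k-1}2,\qquad\frac{\eta(H)}{Z^{lb}(H)}\le\frac{L-k}{L+k}\le\frac{k-1}{3k-1}.$$

*Case b: $W\ge3k$.* The $w_i$ are integers, so $\sum_iw_i^2\ge hk^2+L=kW-(k-1)L$. Hence

$$\sum_{i<j}\frac{w_iw_j}{W-k}=\frac{W^2-\sum_iw_i^2}{2(W-k)}\le\frac W2+\frac{(k-1)L}{2(W-k)}.$$

As $L\le W-k$, we obtain $\eta(H)\le(k-1)/2$. The relative bound follows from $Z^{lb}(H)\ge3k/2$.

If every node is a hub, then $h\ge k+2\ge3$. Case b applies with $L=0$, and the excess is zero. $\square$

For $t\ge0$, let $H_t=\{e:r_e>t\}$.

**Lemma 6.** *If $k\le n-2$, the vector (5) equals $\int_0^\infty y^{H_t}\,dt$.*

**Proof.** Node $i$ is a hub of $H_t$ exactly when $t<\theta_i$. We claim that its weight in $H_t$ is

$$w_i(t)=|\{s:\tau_{is}>t\}|.$$

For $t<\theta_i$, both sides equal $k$. For $t\ge\theta_i$, all neighbours of $i$ are among $j_1,\dots,j_k$, and $j_s$ is an adjacent hub exactly when $t<\min(r_{ij_s},\theta_{j_s})$. This proves the claim.

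Thus $W(t)$ is the total weight of $H_t$, and Procedure A uses its second formula exactly when $t<t^*$. Integrating $w_i(t)w_j(t)/(W(t)-k)$ over these levels gives the double sum in (5).

Link $ij$ also receives one unit at each level $t<r_{ij}$ for which $t\ge t^*$ or $t\ge\max(\theta_i,\theta_j)$. These levels give the first term of (5). $\square$

**Theorem 3.** *For every $k\ge1$ and all nonnegative requirements $r$, the main algorithm returns, in $O(kn^2)$ operations, a vector $y$ that protects $r$. Its capacity $Z^h=|y|$ satisfies*

$$Z^h\le\frac{4k-2}{3k-1}\,Z^{lb}\qquad\text{and}\qquad Z^h\le Z^{lb}+\frac{k-1}{2}(\theta_{\max}-\theta_{\min}).$$

**Proof.** If $k\ge n-1$, then $y=r$ protects $r$ and has capacity $Z^{lb}$. Assume $k\le n-2$.

There are finitely many distinct graphs $H_t$, and $r=\int_0^\infty\mathbf 1_{H_t}\,dt$. In any scenario, adding the routings of Lemma 4 over the levels gives a routing within $y$, by Lemma 6.

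For every node, $d_i=\int_0^\infty\min\{k,\deg_{H_t}(i)\}\,dt$. Therefore

$$Z^{lb}=\int_0^\infty Z^{lb}(H_t)\,dt,\qquad Z^h-Z^{lb}=\int_0^\infty\eta(H_t)\,dt.$$

Every node is a hub when $t<\theta_{\min}$, and none is when $t\ge\theta_{\max}$. Both bounds now follow from Lemma 5.

Step 1 takes $O(n^2)$ operations by linear-time selection. Step 2 sorts $nk\le n^2$ numbers and makes one pass through them, using $O(nk\log n)$ operations. In Step 3, merge the increasing lists $(\tau_{is})_s$ and $(\tau_{js'})_{s'}$. Each entry is the earlier member of as many pairs as there are later entries from the other list. The double sum thus takes $O(k)$ operations per link. $\square$

The lower bound $Z^{lb}$ is valid for paths of any length. Theorem 3 therefore also shows that the restriction to two-link paths raises the optimal capacity by a factor of at most $(4k-2)/(3k-1)$.

### 4.5. A matching lower bound

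**Lemma 7.** *Let $k\ge2$ and $n=2k$. Give requirement 1 to the $2k-1$ links at one node, and 0 to all other links. Then $Z^{op}=2k-1$, even if paths of any length are allowed, and both bounds of Theorem 3 hold with equality.*

**Proof.** Every set of $k$ leaves of this star needs capacity at least $k$ across its cut. Choose such a set uniformly at random. A link at the centre crosses the cut with probability $k/(2k-1)$. A link between leaves does so with probability

$$\frac{2k(k-1)}{(2k-1)(2k-2)}=\frac{k}{2k-1}.$$

Taking expectations gives $|y|\ge2k-1$, and direct routing attains this value. Finally, $Z^{lb}=(3k-1)/2$, $\theta_{\max}=1$ and $\theta_{\min}=0$. $\square$

## 5. An approximation scheme

By Lemma 7, a better guarantee needs a stronger lower bound than $Z^{lb}$. We obtain one from a linear program whose size depends only on $k$ and $\varepsilon$. We use the theorem of Tardos [12] that a linear program with a $0,\pm1$ constraint matrix can be solved in a number of arithmetic operations polynomial in its numbers of rows and columns.

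### 5.1. Construction of the network

Let $0<\varepsilon\le1$ and $q=\lceil16/\varepsilon\rceil$.

**Procedure B.**

*Step 1.* If $n\le(k+1)^q$, solve the program of Section 2.1 and stop. Otherwise number the nodes so that $d_1\ge\dots\ge d_n$.

*Step 2.* Choose $N\in\{1,k+1,\dots,(k+1)^{q-1}\}$ such that

$$\sum_{N<i\le(k+1)N}d_i\le D/q.$$

This is possible because the $q$ ranges are disjoint. Put $C=\{1,\dots,(k+1)N\}$, $R=V\setminus C$ and $S=\sum_{u\in R}d_u$.

*Step 3.* Replace $R$ by a single node $z$, and retain only the requirements inside $C$. For a capacity vector $x$ on $C\cup\{z\}$, let $x[C]$ be its total inside $C$, and put $X=\sum_{i\in C}x_{iz}$. Solve the linear program

$$\zeta=\min\{x[C]+X/2:\ x\text{ protects the retained requirements},\ X\le S\}.$$

Let $x$ be an optimal solution. If $S=0$, return its restriction to $C$ and stop.

*Step 4.* Define probability distributions $\pi$ on $R$ and $\mu$ on $V$ by

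$$\pi_u=d_u/S,\qquad\mu_u=(1-X/S)\pi_u\quad(u\in R),\qquad\mu_i=x_{iz}/S\quad(i\in C).$$

Let $y^0$ agree with $x$ inside $C$, and put $y^0_{ul}=d_u\mu_l$ for $u\in R$ and $l\ne u$. This formula is symmetric when both nodes are in $R$.

*Step 5.* For $i\in C$, let $g_i$ be the sum of the $k$ largest requirements between $i$ and $R$, padded with zeros. Put $\rho=2D/(qS)$. Return $y^0$ with the following capacities added:

(i) $g_i\mu_l$ on link $il$, for each $i\in C$ and $l\ne i$;

(ii) $\rho x_{iz}+g_i$ on link $i1$ for each $i\in C\setminus\{1\}$, and $\rho d_u$ on link $u1$ for each $u\in R$.

### 5.2. Feasibility and performance

The range chosen in Step 2 has $kN$ nodes, so

$$d_u\le\frac{D}{qkN}\qquad(u\in R).\tag{7}$$

Every requirement with an end in $R$ obeys the same bound. Thus $g_i\le D/(qN)$ for $i\le N$, while $g_i\le d_i$ for the other nodes of $C$. Consequently

$$\sum_{i\in C}g_i\le2D/q.\tag{8}$$

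**Lemma 8.** $\zeta+S/2\le Z^{op}$.

**Proof.** Contract $R$ to $z$ in an optimal network, and call the result $x$. It protects the retained requirements. In the original network, the sum over $u\in R$ of the capacity at $u$ is at least $\max(X,S)$. Hence

$$Z^{op}\ge x[C]+X/2+\max(X,S)/2.$$

If $X\le S$, we are done. Otherwise move a fraction $1-S/X$ of each capacity $x_{iz}$ to link $i1$, discarding it when $i=1$. Send the same fraction of every flow through $z$ via node 1 instead. The new vector is feasible in Step 3. It has capacity $S$ at $z$ and at most $x[C]+X-S$ inside $C$. Therefore $\zeta+S/2\le x[C]+X\le Z^{op}$. $\square$

**Lemma 9.** *The network returned in Step 5 protects $r$.*

**Proof.** Fix a scenario, and let $T$ be the set of its end nodes in $R$. Since $|T|\le2k$, inequality (7) gives $\mu(T)\le\pi(T)\le\rho$.

Route the demands inside $C$ as in $x$, splitting every flow through $z$ over $R$ according to $\pi$. Split each other demand over all $l\in V$ according to $\mu$. In both cases, send every share assigned to a node of $T$ via node 1 instead.

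Each of these shares uses the links joining its two ends to its assigned node. Only one link is needed when the assigned node is itself an end. The loads are covered as follows.

- Flows of $x$ that avoid $z$ fit within $y^0$ inside $C$.
- The undiverted shares of flows through $z$ put at most $x_{iz}\pi_u=y^0_{iu}$ on each link $iu$ with $i\in C$ and $u\in R\setminus T$.
- For demands meeting $R$, the undiverted shares at an end $u\in T$ put at most $d_u\mu_l=y^0_{ul}$ on each link $ul$ with $l\notin T$.
- For the same demands, the undiverted shares at an end $i\in C$ put at most $g_i\mu_l$ on link $il$. Addition (i) covers this.
- Diverted shares put at most $\rho x_{iz}+g_i$ on link $i1$ for $i\in C\setminus\{1\}$, and at most $\rho d_u$ on link $u1$ for $u\in T$. Addition (ii) covers this.

The first three items use disjoint sets of links of $y^0$, so no capacity is counted twice. $\square$

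**Theorem 4.** *For every $k\ge1$, every $0<\varepsilon\le1$ and all nonnegative requirements, Procedure B returns a protection network of capacity at most*

$$Z^{op}+\varepsilon Z^{lb}\le(1+\varepsilon)Z^{op}.$$

*It uses $O(n^2)+(k+1)^{O(k/\varepsilon)}$ operations.*

**Proof.** A network returned in Step 1 is optimal. If the procedure stops in Step 3, then $X=0$ and every positive requirement lies inside $C$. The network is then optimal by Lemma 8.

Otherwise it is feasible by Lemma 9. By Lemma 8,

$$|y^0|=x[C]+X+(S-X)\sum_{\substack{u,v\in R\\u<v}}\pi_u\pi_v\le\zeta+S/2\le Z^{op}.$$

By (8), the additions in Step 5 total at most

$$2\sum_{i\in C}g_i+\rho(X+S)\le8D/q\le\varepsilon Z^{lb}.$$

The only linear program solved concerns at most $(k+1)^q+1$ nodes. It has $(k+1)^{O(kq)}$ rows and columns and a $0,\pm1$ constraint matrix, so the theorem of Tardos applies. All other steps take $O(n^2)$ operations. $\square$

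## 6. Conclusions

With unit costs and continuous capacities, protection against any $k$ link failures never needs more than $(4k-2)/(3k-1)$ times the node lower bound. This constant is sharp, and a network meeting it is given by an explicit formula. For fixed $k$, including the two-failure case of [3], any fixed relative accuracy can be reached in a number of operations linear in the size of the requirement matrix. Balanced instances have a closed-form optimum, while exact solution with $k$ in the input is coNP-hard.

The dependence of Procedure B on $\varepsilon$ makes it mainly of theoretical interest, and we have not carried out computational tests. We leave open whether a polynomial-time approximation scheme exists when $k$ is part of the input.
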